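\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\pir}{\pi^{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Function-Aware Coverage in Online Reinforcement Learning:\\ A Sharp Threshold}
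\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning does not need data that covers every state. It is
enough to cover the value function class, so that a function which is small on
the data is small under every policy. We ask when the existence of such a
distribution, which the learner cannot sample, makes \emph{online} RL tractable.
For density-ratio coverage this is the coverability theorem of Xie et al.\ (2023),
who left the function-aware case open. We show that existence suffices for every
Bellman-complete class that is a norm ball, with sample complexity polynomial in
the number of actions, the horizon and the Rademacher complexity, and otherwise
independent of the dimension. For finite complete subclasses, the optimal
dependence on the coverage $C$ and accuracy $\eps$ is $C/\eps^4$. More generally,
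there is a sharp threshold. With two actions, or one further closure condition, if
some distribution permits offline evaluation at rate $n^{-\alpha}$ for
$\alpha>1/3$, then online RL has polynomial sample complexity; at $\alpha=1/3$ it
can need exponentially many episodes. Without convexity, even constant feature
coverage at every layer is insufficient. The proof uses the maximum in the Bellman
operator to build, inside the class, the localized test functions that
density-ratio arguments take for granted.
\end{abstract}

\section{Introduction}

Guarantees for reinforcement learning with function approximation combine a
representation condition, usually Bellman completeness, with a condition on
distribution shift. Offline, the second condition says that the data covers all
policies. Online, it limits how often exploration can turn up something new.
\citet{xie2023} connected the two. They proved that if \emph{some} distribution
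$\mu$ has a bounded density ratio against every policy, a property they call
coverability, then a learner with no access to $\mu$ can explore efficiently.

Density ratios, however, are seldom what makes offline RL work in high dimensions.
Two distributions can be mutually singular while every function in the class
extrapolates well from one to the other. The offline theory therefore measures
coverage through the function class, by feature covariances or Bellman residuals
\citep{chen2019,duan2020,xie2021,zanette2021}. We call such conditions
\emph{function-aware}. Our question is the following.
\begin{quote}\centering
\emph{When does the existence of a distribution that covers the function class
imply that online RL is sample-efficient?}
\end{quote}
The evidence so far has been negative. \citet{xie2023} showed that coverage of
Bellman residuals is insufficient if it holds on average over layers. They left
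open the layerwise version and the version for linear features.
\citet{hao2021} showed that, with many actions, the existence of a
well-conditioned policy does not prevent linear regret in sparse linear MDPs. The
obstacle is plain. The distribution $\mu$ may sit on a few states at which
\emph{every} function in the class shows its identity, while each state that the
learner can find reveals only one function.

\subsection{Our Results}
We show that convexity removes this obstacle, and determine how good the coverage
must be. Call a class a \emph{ball} if it is bounded, convex and symmetric.
Examples are norm balls of linear functions and networks of unbounded width with
$\ell_1$-bounded output weights.
\begin{enumerate}
\item \emph{Function-aware coverability suffices} (Section~\ref{sec:upper}).
Suppose a complete ball admits a distribution $\mu$ with
$(\E_{d^\pi}g)^2\le C\,\E_\mu g^2$ for all its members $g$ and all greedy policies
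$\pi$. Then online RL has sample complexity polynomial in $C$, the number of
actions $A$, the horizon $H$, $1/\eps$ and the Rademacher complexity. For a finite
complete subclass $\cF$, the bound is
$\widetilde O(H^8A^2C\log|\cF|/\eps^4)$.
\item \emph{There is a sharp threshold} (Sections~\ref{sec:upper}
and~\ref{sec:lower}). Suppose only that $|\E_{d^\pi}g|\lesssim\|g\|_{L_2(\mu)}^\gamma$
on the ball. For $A=2$, and for any $A$ under one further closure condition,
online RL has polynomial sample complexity when $\gamma>2/3$. It can need
$2^{\Omega(H)}$ episodes when $\gamma=2/3$. In terms of the best offline rate, the
threshold is $n^{-1/3}$.
\item \emph{The hypotheses and the rate are tight} (Section~\ref{sec:lower}).
Without convexity, layerwise residual coverage and linear feature coverage are
both insufficient, even for $A=2$ and $C=8$. With convexity, $\Omega(C/\eps^4)$
episodes are necessary, although $\widetilde O(C/\eps^2)$ offline samples suffice.
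\end{enumerate}
These results answer both open questions above. They also place two known
tractable settings, coverability and linear Bellman completeness in low dimension,
under a single condition. Our results are statistical; the algorithm is not
computationally efficient.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and
$\|g\|_\mu^2=\E_\mu g^2$. The symbols $\xi_1,\xi_2,\dots$ denote independent
uniform signs. Logarithms are natural, and $\widetilde O$ hides logarithms of
$A,C,H$ and $1/\eps$.

\section{Background: Completeness, Envelopes, and Coverage}

\paragraph{Markov decision processes.}
An MDP has layered states $\cX_1,\dots,\cX_H$, a set $\cA$ of $A\ge2$ actions, and
a fixed initial state $x_1$. The state space is finite, but no bound depends on
its size. Rewards $r_h\in[0,1]$ have conditional mean $R_h(x_h,a_h)$ and sum to at
most one. We write $J(\pi)$ for the expected return, $d_h^\pi$ for the law of
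$(x_h,a_h)$, and $\pi^\star,Q^\star$ for an optimal policy and its $Q$-function.
For a function $g$ of states and actions, let
\[
V_g(x)=\max_a g(x,a),\qquad g(x,\pi)=\E_{a\sim\pi(x)}g(x,a),\qquad
\osc_g(x)=\max_a g(x,a)-\min_a g(x,a).
\]
Let $(P_hv)(x,a)=\E[v(x_{h+1})\mid x_h=x,a_h=a]$ and $\cT_hg=R_h+P_hV_g$. In each
episode the learner runs a policy from $x_1$ and observes the trajectory.

\subsection{Function Approximation}
A \emph{class} is a product $\cF=\cF_1\times\dots\times\cF_H$ of sets of functions
on $\cX_h\times\cA$, with $\cF_{H+1}=\{0\}$. It is \emph{complete} if
$\cT_hg\in\cF_h$ for all $h\in[H]$ and $g\in\cF_{h+1}$. It is a \emph{ball} if each
$\cF_h$ is convex, symmetric and $[-1,1]$-valued. It is \emph{linear} if each
$\cF_h$ is a vector space.

\begin{assumption}\label{as:complete}
The learner is given a closed, complete class $\cF$ of $[-1,1]$-valued functions.
\end{assumption}

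In particular $Q^\star\in\cF$. Let $\Pi=\{\pi_f:f\in\cF\}$ be the set of greedy
policies. We measure the size of $\cF$ by $\log|\cF|$ or by the Rademacher
complexity
$\Rad_n(\cF)=\max_h\max_{z_1,\dots,z_n}\E\sup_{g\in\cF_h}\frac1n\sum_i\xi_ig(z_i)$.

Coverage will be measured on a ball containing $\cF$, which may be $\cF$ itself.
The size of this ball never enters our bounds.

\begin{definition}[Envelope]\label{def:env}
A ball $\cB\supseteq\cF$ is an \emph{envelope} if there is a policy $\pir$, known
to the learner, such that for all $h<H$ and $g,g'\in\cB_{h+1}$,
\[
\text{(E1)}\quad\cT_hg-\cT_hg'\in2\cB_h,\qquad\qquad
\text{(E2)}\quad P_h[g(\cdot,\pir)]\in\cB_h .
\]
\end{definition}

The following proposition, proved in Appendix~\ref{app:upper}, shows that
completeness usually provides an envelope.

\begin{proposition}\label{prop:env}
\begin{enumerate}
\item[(i)] If $A=2$, every complete ball containing $\cF$ is an envelope, with
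$\pir$ uniform.
\item[(ii)] For any $A$, a complete ball containing $\cF$ is an envelope if it is
also closed under the evaluation operator $g\mapsto R_h+P_h[g(\cdot,\pir)]$ of one
known policy.
\item[(iii)] For any $A$, if $\cL\supseteq\cF$ is a known complete linear class,
then $\cB_h=\{g\in\cL_h:\|g\|_\infty\le1\}$ is an envelope. The span of a complete
ball is a complete linear class.
\end{enumerate}
\end{proposition}

\subsection{Function-Aware Coverability}
The coverability coefficient $C_{\mathsf{cov}}$ of \citet{xie2023} is the least $C$
such that each layer has a distribution $\mu_h$ with $d_h^\pi\le C\mu_h$ for all
$\pi\in\Pi$. Their two open questions concern the following relaxations, each
required for all $h$ and $\pi\in\Pi$:
\begin{align}
\E_{d_h^\pi}(f_h-\cT_hf_{h+1})^2&\le C\,\E_{\mu_h}(f_h-\cT_hf_{h+1})^2
\quad\text{for all }f\in\cF,\tag{LW}\label{eq:LW}\\
\E_{d_h^\pi}[\phi_h\phi_h^\top]&\preceq C\,\E_{\mu_h}[\phi_h\phi_h^\top].\tag{LF}\label{eq:LF}
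\end{align}
In \eqref{eq:LF}, $\cF_h$ consists of linear functions of features
$\phi_h\in\R^d$. By the Kiefer--Wolfowitz theorem, \eqref{eq:LF} always holds with
$C=d$. So under completeness, the issue is whether $C$ can replace $d$ when $d$ is
huge.

We use a weaker condition. It constrains only means under $d_h^\pi$, and it allows
a H\"older exponent.

\begin{definition}[Function-aware coverability]\label{def:cov}
Let $C\ge1$ and $\gamma\in(0,1]$. A ball $\cB$ is \emph{$(C,\gamma)$-coverable} if
for every $h\in[H]$ and $\rho>0$ there is a distribution $\mu$ on $\cX_h\times\cA$
such that, for all $\pi\in\Pi$ and $g\in\cB_h$,
\[
\|g\|_\mu\le\rho\quad\Longrightarrow\quad|\E_{d_h^\pi}g|\le(C\rho^2)^{\gamma/2}.
\]
\end{definition}

This is a polynomial bound on the modulus studied by \citet{long2022}, and $\gamma$
is a transfer exponent in the spirit of \citet{hanneke2019}. As with
$C_{\mathsf{cov}}$, the distribution $\mu$ may depend on the MDP and need not be
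induced by a policy.

\section{Function-Aware Coverability Implies Sample-Efficient Exploration}\label{sec:upper}

We state the main result (Section~\ref{sec:main}), prove it
(Section~\ref{sec:proof}), and then give applications (Section~\ref{sec:apps}).

\subsection{Main Result}\label{sec:main}

\paragraph{Algorithm.}
We use the optimism and confidence sets of \textsc{Golf} \citep{jin2021} and
change only how data is collected. The algorithm does not use $\mu$ or $\cB$.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: \textsc{Golf} with reference roll-outs.}
Input: $\cF$, $\pir$, integers $m,n$, and $\beta>0$.

Set $\cF^0=\cF$. For $t=1,\dots,m$:
\begin{enumerate}
\item Choose $f^t\in\arg\max_{f\in\cF^{t-1}}V_{f_1}(x_1)$ and let $\pi^t=\pi_{f^t}$.
\item For each $k\in[H]$, run $n$ episodes of the policy $\pi^{t,k}$ that follows
$\pi^t$ before layer $k$, acts uniformly at layer $k$, and follows $\pir$
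afterwards.
\item Let $L_h^t(g,g')=\sum(g(x,a)-r-V_{g'}(x'))^2$, summed over all layer-$h$
transitions so far. Set
\[
\cF^t=\Bigl\{f\in\cF:\ L_h^t(f_h,f_{h+1})-\min_{g\in\cF_h}L_h^t(g,f_{h+1})\le\beta
\ \text{ for all }h\Bigr\}.
\]
\end{enumerate}
Output the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^m$.
\end{minipage}}\end{center}

The algorithm uses $mnH$ episodes. For a failure probability $\delta\in(0,1/2)$
and a large absolute constant $c$, we take either
\begin{equation}\label{eq:beta}
\beta=9\log\frac{H|\cF|}{\delta}\qquad\text{or}\qquad
\beta=c\,mnH\Bigl(A\,\Rad_n(\cF)+\sqrt{\tfrac{\log(mH/\delta)}{n}}\Bigr).
\end{equation}

\paragraph{Main result.} Let $U_m=2A(1+\log(1+m^2))$.

\begin{theorem}[Function-aware coverability implies online learnability]\label{thm:main}
Under Assumption~\ref{as:complete}, suppose that $\cF$ has a
$(C,\gamma)$-coverable envelope. With either choice in \eqref{eq:beta}, with
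probability at least $1-\delta$,
\[
J(\pi^\star)-J(\bar\pi)\le16H^2(CU_m)^{\gamma/2}\,m^{1-3\gamma/2}
+\sqrt{20H^3A\beta/n}.
\]
\end{theorem}

The first term tends to zero exactly when $\gamma>2/3$. Making each term at most
$\eps/2$ gives the following.

\begin{corollary}\label{cor:pac}
Fix $\gamma\in(2/3,1]$. In the setting of Theorem~\ref{thm:main}, the policy
$\bar\pi$ is $\eps$-optimal with probability at least $1-\delta$ for
$m=\widetilde O\bigl((H^4(AC)^\gamma/\eps^2)^{1/(3\gamma-2)}\bigr)$ and
\[
n=\begin{cases}
O\bigl(H^3A\log(H|\cF|/\delta)/\eps^2\bigr)&\text{if $\cF$ is finite},\\[2pt]
O\bigl(m^2H^8A^2(A^2\kappa+\log(mH/\delta))/\eps^4\bigr)
&\text{if $\Rad_j(\cF)\le\sqrt{\kappa/j}$ for all $j$}.
\end{cases}
\]
For $\gamma=1$ and finite $\cF$, this is
$\widetilde O\bigl(H^8A^2C\log(|\cF|/\delta)/\eps^4\bigr)$ episodes.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}: Why Is Covering the Class Sufficient?}\label{sec:proof}

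The proof of \citet{xie2023} runs a potential argument at each state. In effect,
it applies the coverage condition to indicator functions. Our class need not
contain any indicators, so we build substitutes.

Suppose that $m$ policies find $m$ different functions to be large. We construct
nonnegative functions $\Delta_1,\dots,\Delta_m$ with three properties. Each
$\Delta_t$ is large under the $t$-th policy. Its backup lies in a multiple of the
ball, so coverage applies to it. And, as for indicators of disjoint sets,
$\sum_t\Delta_t(x)^2$ is small at \emph{every} state. No distribution can cover
many such functions, which bounds $m$.

\paragraph{A potential lemma for maxima.}
The last property comes from the following inequality, proved by an entropy
argument in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:potential}
Let $v_1,\dots,v_m\in[-1,1]^{\cA}$ and $G_t=\E\max_a\sum_{j\ge t}\xi_jv_j(a)$, with
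$G_{m+1}=0$. Then $G_t\ge G_{t+1}$ for all $t$, and
$\sum_{t=1}^m(G_t-G_{t+1})^2\le U_m$.
\end{lemma}

\paragraph{Bounding extrapolation error.}
The next proposition is the core of the proof. It is deterministic. It says that
differences between actions cannot keep being large on new policies while being
small on old ones.

\begin{proposition}\label{prop:key}
Let $\cB$ be a $(C,\gamma)$-coverable ball satisfying \textup{(E1)}, and let
$k\ge2$. For any $y^1,\dots,y^m\in\cB_k$ and $\pi^1,\dots,\pi^m\in\Pi$,
\[
\frac1m\sum_{t=1}^m\E^{\pi^t}\osc_{y^t}(x_k)\le
8(CU_m)^{\gamma/2}m^{1-3\gamma/2}+2\sqrt e,
\quad\text{where}\quad
e=\frac1m\sum_{i<t}\E^{\pi^i}\|y^t(x_k,\cdot)\|_2^2 .
\]
\end{proposition}

\begin{proof}
Let $S_t=\sum_{j\ge t}\xi_jy^j$, and define functions on $\cX_k$ by
\[
G_t(x)=\E_\xi V_{S_t}(x),\qquad\Delta_t=G_t-G_{t+1}.
\]

\emph{Step 1: $\Delta_t$ detects $y^t$.} By Jensen's inequality given $\xi_t$,
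$G_t(x)\ge\E\max_a\xi_ty^t(x,a)=\frac12\osc_{y^t}(x)$. Also,
$G_{t+1}(x)^2\le\E\|S_{t+1}(x,\cdot)\|_2^2=\sum_{j>t}\|y^j(x,\cdot)\|_2^2$. Writing
$G_t=\Delta_t+G_{t+1}$ and applying Jensen's inequality again,
\begin{equation}\label{eq:detect}
\frac1m\sum_t\E^{\pi^t}\osc_{y^t}(x_k)\le
\frac2m\sum_t\E^{\pi^t}\Delta_t(x_k)+2\sqrt e .
\end{equation}

\emph{Step 2: its backup lies in the ball.} By symmetry and convexity,
$S_t/m\in\cB_k$ for every choice of signs. The maximum is positively homogeneous,
so
\[
g_t:=\frac{P_{k-1}\Delta_t}{2m}
=\E_\xi\,\frac{\cT_{k-1}(S_t/m)-\cT_{k-1}(S_{t+1}/m)}{2}.
\]
By (E1), the right side is a finite convex combination of members of $\cB_{k-1}$.
Hence $g_t\in\cB_{k-1}$.

\emph{Step 3: the backups are small under every distribution.}
Lemma~\ref{lem:potential} gives $\sum_t\Delta_t(x)^2\le U_m$ at each
$x\in\cX_k$. By Jensen's inequality, $\sum_tg_t^2\le U_m/(4m^2)$ pointwise. Set
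$\rho^2=U_m/(4m^3)$. Then $\frac1m\sum_t\|g_t\|_\mu\le\rho$ for every distribution
$\mu$.

\emph{Step 4: apply coverage.} Take $\mu$ from Definition~\ref{def:cov} for layer
$k-1$ and this $\rho$, and put $\omega=(C\rho^2)^{\gamma/2}$. Any $g\in\cB_{k-1}$
can be scaled by $\min\{1,\rho/\|g\|_\mu\}$ without leaving the ball, so
$|\E_{d_{k-1}^\pi}g|\le\omega(1+\|g\|_\mu/\rho)$ for all $\pi\in\Pi$. Therefore
\[
\frac1m\sum_t\E^{\pi^t}\Delta_t(x_k)
=2m\cdot\frac1m\sum_t\E_{d_{k-1}^{\pi^t}}g_t
\le4m\,\omega\le4(CU_m)^{\gamma/2}m^{1-3\gamma/2}.
\]
Substitute this into \eqref{eq:detect}.
\end{proof}

The exponent $2/3$ is visible here. The test $P_{k-1}\Delta_t$ has norm of order
$m$ with respect to the ball, and typically of order $m^{-1/2}$ in $L_2(\mu)$.
Coverage bounds its mean by $m\cdot(m^{-3/2})^\gamma$.

\paragraph{Confidence sets.}
We use the following standard guarantee, proved in Appendix~\ref{app:upper}.

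\begin{lemma}\label{lem:conc}
With either choice in \eqref{eq:beta}, with probability at least $1-\delta$, for all
$t\le m$ we have $Q^\star\in\cF^t$, and every $f\in\cF^t$ satisfies
$\sum_{i\le t}\sum_{k}\E^{\pi^{i,k}}(f_h-\cT_hf_{h+1})^2\le5\beta/n$ for all $h$.
\end{lemma}

\paragraph{Suboptimality decomposition.}
Work on the event of Lemma~\ref{lem:conc}. Let
$\psi_h^t=f_h^t-\cT_hf_{h+1}^t$, which lies in $2\cB_h$ by completeness. Optimism
and telescoping give
\[
J(\pi^\star)-J(\pi^t)\le V_{f_1^t}(x_1)-J(\pi^t)=\sum_h\E^{\pi^t}\psi_h^t(x_h,a_h).
\]
Proposition~\ref{prop:key} controls only differences between actions, so we express
this sum through advantages, as in \citet{kakade2002}. Let $q^t$ be the
$Q$-function of $\pir$ for the reward $\psi^t$:
\[
q_H^t=\psi_H^t,\qquad q_k^t=\psi_k^t+P_k[q_{k+1}^t(\cdot,\pir)].
\]
By (E2) and induction, $q_k^t\in2(H-k+1)\cB_k$. Hence
$y_k^t:=q_k^t/(2H)\in\cB_k$. Telescoping once more,
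\begin{align}
\sum_h\E^{\pi^t}\psi_h^t
&=\E^{\pi^t}q_1^t(x_1,a_1)
+\sum_{k\ge2}\E^{\pi^t}\bigl[q_k^t(x_k,a_k)-q_k^t(x_k,\pir)\bigr]\notag\\
&\le2H\Bigl(\max_a|y_1^t(x_1,a)|+\sum_{k\ge2}\E^{\pi^t}\osc_{y_k^t}(x_k)\Bigr).
\label{eq:decomp}
\end{align}

\paragraph{In-sample error.}
Under $\pi^{i,k}$, the action $a_k$ is uniform and $q_k^t(x_k,a_k)$ is the
conditional mean of $\sum_{h\ge k}\psi_h^t(x_h,a_h)$, with $\psi^t$ held fixed. By
the Jensen and Cauchy--Schwarz inequalities,
\[
\E^{\pi^i}\|y_k^t(x_k,\cdot)\|_2^2
=\frac{A}{4H^2}\E^{\pi^{i,k}}(q_k^t)^2
\le\frac A{4H}\sum_{h}\E^{\pi^{i,k}}(\psi_h^t)^2 .
\]
Let $e_k=\frac1m\sum_{i<t}\E^{\pi^i}\|y_k^t(x_k,\cdot)\|_2^2$. Since
$f^t\in\cF^{t-1}$, Lemma~\ref{lem:conc} gives $\sum_ke_k\le5A\beta/(4n)$.

Now average \eqref{eq:decomp} over $t$, and write
$\zeta=(CU_m)^{\gamma/2}m^{1-3\gamma/2}$, so that $\zeta\ge1/m$. Because $x_1$ is
fixed, $e_1\ge\frac1m\sum_{t\ge2}\|y_1^t(x_1,\cdot)\|_2^2$. The first layer thus
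contributes at most $1/m+\sqrt{e_1}$ to the bracket. By Proposition~\ref{prop:key},
each layer $k\ge2$ contributes at most $8\zeta+2\sqrt{e_k}$. Hence
\[
J(\pi^\star)-J(\bar\pi)\le2H\Bigl(8H\zeta+2\sqrt{H\textstyle\sum_ke_k}\Bigr)
\le16H^2\zeta+\sqrt{20H^3A\beta/n}.\qquad\square
\]

\subsection{Applications: Feature Coverage and Offline Learnability}\label{sec:apps}

\paragraph{Linear features and Bellman residuals.}
For $\gamma=1$ no closure condition beyond completeness is needed, for any number
of actions.

\begin{corollary}\label{cor:linear}
Under Assumption~\ref{as:complete}, the bounds of Corollary~\ref{cor:pac} hold
with $\gamma=1$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\cF$ lies in a known complete linear class $\cL$, and each layer has a
$\mu_h$ with $(\E_{d_h^\pi}g)^2\le C\|g\|_{\mu_h}^2$ for all $g\in\cL_h$ and
$\pi\in\Pi$.
\item[(b)] $\cF$ is a $(C,1)$-coverable ball.
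\item[(c)] $\cF$ is a ball of linear functions and \eqref{eq:LF} holds.
\item[(d)] $\cF$ is a ball, \eqref{eq:LW} holds, and for some $c_0\in(0,1)$ each
layer has a backup $\cT_hf'$, $f'\in\cF_{h+1}$, that lies in $(1-c_0)\cF_h$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Proposition~\ref{prop:env}(iii). For (b), take
$\cL=\operatorname{span}\cF$. The state space is finite, so the envelope from
Proposition~\ref{prop:env}(iii) lies in $\Lambda\cF$ for some $\Lambda<\infty$. It
is covered at scale $\rho$ by the distribution that covers $\cF$ at scale
$\rho/\Lambda$. Case (c) is an instance of (b). In case (d), convexity gives
$c_0g+\cT_hf'\in\cF_h$ for each $g\in\cF_h$. So $c_0g$ is a Bellman residual, and
\eqref{eq:LW} implies (b).
\end{proof}

In (a), if $\cL$ contains all functions then $C\le C_{\mathsf{cov}}$, and if $\cL$
has dimension $d$ then $C\le d$. The gain comes when both numbers are huge. For the
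$\ell_1$ ball over features in $[-1,1]^d$, or two-layer ReLU networks on
$[-1,1]^d$ with $\ell_1$-bounded weights, $\kappa=O(\log d)$. For such classes,
completeness and $(C,1)$-coverability give sample complexity
$\mathrm{poly}(C,A,H,\log d,1/\eps)$.

\paragraph{An example with exponential coverability.}
Take an MDP with rewards in $[0,1/H]$ whose coverability over all policies is
$C_0$, witnessed by $\mu_1,\dots,\mu_H$. Reveal only the total reward, at the end
of the episode. This is an MDP whose states are histories, and its coverability
can be $A^H$ even if the original MDP has one state per layer.

The additive functions $g=\sum_{j\le h}g_j(x_j,a_j)$ form a complete linear class
for the new MDP. Allow all sequences as states, and let
$\mu=\mu_1\otimes\dots\otimes\mu_h$. Since
$\chi^2(d_j^\pi\|\mu_j)\le C_0-1$,
\[
|\E^\pi g-\E_\mu g|\le\sum_{j\le h}\sqrt{(C_0-1)\operatorname{Var}_{\mu_j}g_j}
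\le\sqrt{H(C_0-1)\operatorname{Var}_\mu g}.
\]
Thus (a) holds with $C=HC_0$. Learnability under such outcome feedback is known,
with a better rate \citep{chen2025}. Here it follows without any argument specific
to the setting.

\paragraph{From offline rates to online learnability.}
The threshold can be stated without mentioning coverage. Say that a ball $\cB$ has
\emph{offline rate $(K/n)^\alpha$}, where $K\ge1$, if for all $h$ and $n$ there is a
distribution $\mu$ with the following property. For each $\pi\in\Pi$, some
estimator takes $n$ samples $(z,g(z)+N(0,1))$ with $z\sim\mu$ and, for every
$g\in\cB_h$, returns $\E_{d_h^\pi}g$ to within $(K/n)^\alpha$ with probability at
least $2/3$. Both $\mu$ and the estimator may depend on the true dynamics, so this
is a weak form of offline policy evaluation.

\begin{corollary}[Offline learnability implies online learnability]\label{cor:offline}
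Under Assumption~\ref{as:complete}, suppose that an envelope of $\cF$ has offline
rate $(K/n)^\alpha$ with $\alpha\in(1/3,1/2]$. Then the bounds of
Corollary~\ref{cor:pac} hold with $C=20K$ and $\gamma=2\alpha$.
\end{corollary}

\begin{proof}
We check Definition~\ref{def:cov} by the two-point method. If $\rho^2>1/10$ it holds
trivially. Otherwise let $n=\lfloor1/(10\rho^2)\rfloor\ge1/(20\rho^2)$ and take the
corresponding $\mu$. If $\|g\|_\mu\le\rho$, the sample laws under $g$ and $-g$ have
KL divergence at most $2n\rho^2\le1/5$, and so total variation less than $1/3$.
Some output of the estimator is then accurate for both. Hence
$|\E_{d_h^\pi}g|\le(K/n)^\alpha\le(20K\rho^2)^\alpha$.
\end{proof}

\section{Can the Conditions Be Weakened?}\label{sec:lower}

We now show that convexity cannot be dropped, and that neither the exponent $2/3$
nor the rate $C/\eps^4$ can be improved. The lower bounds hold even if the learner
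knows the transitions and the covering distributions. Proofs are in
Appendix~\ref{app:lower}.

\paragraph{Convexity and the exponent.}
A single construction settles both.

\begin{theorem}\label{thm:exp}
For every $H$ there is a family of MDPs with $A=2$ and horizon $H$ on which any
algorithm needs at least $2^{H-1}-1$ episodes to return a $1/4$-optimal policy with
probability $1/2$. There are classes $\cF\subseteq\cB$ such that, for every member
of the family and with coverage taken over all policies:
\begin{enumerate}
\item[(a)] $\cF$ is a complete class of linear functions with $\log|\cF|\le H^2$,
and \eqref{eq:LW} and \eqref{eq:LF} hold with $C=8$;
\item[(b)] $\cB$ is a complete ball with $\Rad_n(\cB)=O(H/\sqrt n)$, is
$(15,2/3)$-coverable, and has offline rate $(60/n)^{1/3}$.
\end{enumerate}
\end{theorem}

Part (a) shows that the two conditions proposed by \citet{xie2023} are
insufficient for general classes, while Corollary~\ref{cor:linear} gives positive
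answers for balls. By Proposition~\ref{prop:env}(i), part (b) satisfies every
hypothesis of Corollaries~\ref{cor:pac} and~\ref{cor:offline} except the strict
inequalities $\gamma>2/3$ and $\alpha>1/3$.

The MDP is a binary tree with extra states, each of which occupies a \emph{set} of
tree nodes. A random set of density $p$ contains a given node with probability
$p$, and the other nodes in it change a function's value by $p$ on average. The
resulting error is about $\|g\|_\mu/\sqrt p+p$. Its minimum over $p$ is of order
$\|g\|_\mu^{2/3}$.

\paragraph{The price of exploration.}
Under density-ratio coverage, online and offline RL both have rate $C/\eps^2$, up
to factors of $H$ and $\log|\cF|$. Under function-aware coverage the two rates
differ.

\begin{theorem}\label{thm:rate}
For all $C\ge4$ and $\eps\le1/64$, there is a family of MDPs with $A=2$ and
$H=O(\log(C/\eps))$, and a complete class $\cF$ with $\log|\cF|\le H^2$, with the
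following properties. The class $\cF$ lies in a complete linear class satisfying
\eqref{eq:LF} with constant $C$ for all policies. Any algorithm that returns an
$\eps$-optimal policy with probability $1/2$ needs $\Omega(C/\eps^4)$ episodes.
\end{theorem}

This matches Corollary~\ref{cor:linear}(a) up to logarithms. With samples from the
covering distribution, $\widetilde O(C/\eps^2)$ suffice on the same family, by the
offline bound for generalized concentrability in \citet{xie2023}.

\paragraph{The number of actions.}
Polynomial dependence on $A$ is also necessary. Take $H=1$, features
$\phi(x_1,a)=e_a\in\R^A$, and extra states $z\in\{0,1\}^A$ with $\phi(z,a)=z$. Let
$\cF$ be the $\ell_1$ ball and the reward be one unknown coordinate of $\phi$. The
uniform distribution on the extra states gives \eqref{eq:LF} with $C=4$, yet finding
the rewarding action takes $\Omega(A)$ episodes. The construction of
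\citet{hao2021} rests on a similar informative state.

\section{Discussion}

For complete norm balls, function-aware coverage transfers from offline to online
RL once its exponent exceeds $2/3$, and in general not otherwise.

\subsection{Related Work}

\paragraph{Coverability.}
Later work weakened the representation condition of \citet{xie2023}, using density
ratio realizability \citep{amortila2024a} or resets \citep{mhammedi2024}, while
keeping density-ratio coverage. \citet{amortila2024b} introduced an $L_1$ form of
coverability and related it to feature coverage in low-rank MDPs. In low-rank and
sparse linear MDPs \citep{gmr2024}, every function of the next state has a linear
backup, so indicators are available as tests. Completeness alone does not provide
them. Bounds for linear Bellman-complete classes through Bellman rank or eluder
dimension \citep{jiang2017,zanette2020,jin2021} can be as large as the dimension.

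\paragraph{Function-aware coverage with data access.}
First-moment coverage conditions govern offline evaluation and optimization
\citep{duan2020,zanette2021} and hybrid RL \citep{song2023}; see also
\citet{amortila2026}. \citet{long2022} use the modulus behind
Definition~\ref{def:cov} to prove upper and lower bounds for RL in kernel and Banach
spaces, given a generative model. In all of these works the learner can sample the
covering distribution.

\paragraph{Techniques.}
The closest technical precedent is \citet{gm2024}. To obtain a computationally
efficient algorithm for linear Bellman-complete MDPs, they build exploration
bonuses with linear backups out of expected maxima of random linear functions. They
also show that greedy policies with suitable tie-breaking have linear backups,
which is the idea behind Proposition~\ref{prop:env}(iii). Their bounds are
polynomial in the dimension for constant $A$. We instead use \emph{increments} of
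expected maxima, only in the analysis, as test functions for an unknown
distribution. Roll-outs with a fixed reference policy appear in \citet{chen2025}.
The bound on a selection bias by mutual information in Lemma~\ref{lem:potential}
follows \citet{russo2016}.

\subsection{Future Directions}
\begin{itemize}
\item \emph{Policy-induced distributions.} Our lower bounds place $\mu$ on
unreachable states, as the definition of coverability allows. Does the threshold
move if $\mu$ must be a mixture of occupancies?
\item \emph{The reference policy.} For $A\ge3$ and $\gamma<1$, we assume (E2). Can it
be removed?
\item \emph{On-policy data.} We do not know whether unmodified \textsc{Golf}
succeeds under our conditions, or whether they bound the sequential extrapolation
coefficient of \citet{xie2023}. The optimal powers of $A$ and $H$ are also open.
\end{itemize}

\appendix

\section{Proofs from Sections 2 and 3}\label{app:upper}

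\begin{proof}[Proof of Proposition~\ref{prop:env}]
A complete ball satisfies (E1) by symmetry and convexity.

(i) With two actions, $V_g-V_{-g}=\max_ag+\min_ag=2g(\cdot,\mathrm{unif})$. Hence
$P_h[g(\cdot,\mathrm{unif})]=\frac12(\cT_hg-\cT_h(-g))\in\cB_h$.

(ii) If $\cT_h^{\mathrm{ref}}$ denotes the evaluation operator, then
$P_h[g(\cdot,\pir)]=\frac12(\cT_h^{\mathrm{ref}}g-\cT_h^{\mathrm{ref}}(-g))\in\cB_h$.

(iii) For $g,g'\in\cB_{h+1}$, the function $\cT_hg-\cT_hg'=P_h(V_g-V_{g'})$ lies in
$\cL_h$ and is bounded by $2$. This is (E1).

For (E2), consider the finitely many subspaces $\{g\in\cL_{h+1}:g(x,a)=g(x,a')\}$,
and choose $g^\circ\in\cL_{h+1}$ outside all those that are proper. Two actions tie
under $g^\circ$ only if they tie under every member of $\cL_{h+1}$. Let $\pir$ be
greedy for $g^\circ$ at layer $h+1$. For each $g\in\cB_{h+1}$ and all small enough
$\eta>0$, we have $V_{g^\circ+\eta g}=V_{g^\circ}+\eta\,g(\cdot,\pir)$. Thus
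\[
P_h[g(\cdot,\pir)]=\eta^{-1}\bigl(\cT_h(g^\circ+\eta g)-\cT_hg^\circ\bigr)\in\cL_h ,
\]
and this function is bounded by $1$.

Finally, every member of the span of a ball has the form $\lambda g$ with $g$ in the
ball and $\lambda\ge0$. If the ball is complete, then
$\cT_h(\lambda g)=\lambda\cT_hg+(1-\lambda)\cT_h0$ lies in its span.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Jensen's inequality over $\xi_t$ gives $G_t\ge G_{t+1}$. Let $Z\sim N(0,I_A/m)$ be
independent of the signs, and define
\[
W_t=Z+\sum_{j\ge t}\xi_jv_j,\qquad\widetilde G_t=\E\max_aW_t(a).
\]
Then $G_t\le\widetilde G_t\le G_t+\E\|Z\|_2\le G_t+\sqrt{A/m}$.

Let $a_t$ maximize $W_t$. It is a function of $W_t$, and $|v_t(a_t)|\le1$. Hence
\[
\widetilde G_t-\widetilde G_{t+1}\le\E[W_t(a_t)-W_{t+1}(a_t)]=\E[\xi_tv_t(a_t)]
\le\E\bigl|\E[\xi_t\mid W_t]\bigr|\le\sqrt{2I(\xi_t;W_t)} .
\]
The last step applies Pinsker's inequality to the conditional law of $\xi_t$,
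followed by Jensen's inequality.

Write $\mathsf h$ for differential entropy. Given $\xi_t$, the vector $W_t$ is a
translate of $W_{t+1}$, which is independent of $\xi_t$. So
$I(\xi_t;W_t)=\mathsf h(W_t)-\mathsf h(W_{t+1})$, and these terms telescope. Each
coordinate of $W_1$ has variance at most $m+1/m$. By subadditivity and the Gaussian
bound on entropy,
\[
\sum_tI(\xi_t;W_t)=\mathsf h(W_1)-\mathsf h(Z)\le\frac A2\log(1+m^2).
\]
Since $0\le G_t-G_{t+1}\le\sqrt{2I(\xi_t;W_t)}+\sqrt{A/m}$, we conclude that
\[
\sum_t(G_t-G_{t+1})^2\le4\sum_tI(\xi_t;W_t)+2A\le U_m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $h$, $g\in\cF_h$ and $g'\in\cF_{h+1}$, and put $\psi=g-\cT_hg'\in[-2,2]$. For a
layer-$h$ transition let $Y=r+V_{g'}(x')\in[-1,2]$ and
\[
\ell=(g-Y)^2-(\cT_hg'-Y)^2=\psi^2-2\psi\,(Y-\cT_hg').
\]
Let $\Lambda^t(g,g')=L_h^t(g,g')-L_h^t(\cT_hg',g')$ be the sum of $\ell$ over the
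first $t$ rounds, and let
$\Psi^t(g,g')=n\sum_{i\le t}\sum_k\E^{\pi^{i,k}}\psi^2$. We show that with
probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\Lambda^t(g,g')\ge\tfrac49\Psi^t(g,g')-\beta\qquad\text{for all }t,h,g,g'.
\end{equation}
This implies the lemma. Taking $g'=Q_{h+1}^\star$ shows that $Q^\star\in\cF^t$. If
$f\in\cF^t$, then $\Lambda^t(f_h,f_{h+1})\le\beta$ because $\cT_hf_{h+1}\in\cF_h$.
So $\Psi^t(f_h,f_{h+1})\le5\beta$.

\emph{Finite classes.} Given $(x,a)$, the variable $Y-\cT_hg'$ is centered and lies
in an interval of length $3$. Hoeffding's lemma and $\psi^2\le4$ give
\[
\E[e^{-\ell/9}\mid x,a]\le e^{-\psi^2/9+\psi^2/18}\le1-\tfrac4{81}\psi^2 .
\]
Therefore $\exp(\frac4{81}\Psi-\frac19\Lambda)$, updated after each episode, is a
nonnegative supermartingale. Ville's inequality and a union bound over the at most
$H|\cF|$ triples $(h,g,g')$ give \eqref{eq:conc}.

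\emph{General classes.} We use two standard facts. Composition with an
$L$-Lipschitz function multiplies Rademacher complexity by at most $L$, and the
class of pointwise maxima of $A$ classes has complexity at most the sum of their
complexities \citep[Lemmas 5.7 and 9.1]{mohri2018}. So the losses $(g-Y)^2$, which
lie in $[0,9]$, have Rademacher complexity at most $6(1+A)\Rad_n(\cF)$.

Given the past, the $n$ transitions collected by $\pi^{i,k}$ at layer $h$ are
i.i.d. Apply symmetrization and the bounded differences inequality to each of the
$mH^2$ such samples. With probability at least $1-\delta$, in each of them the sum
of every loss is within $O(nA\,\Rad_n(\cF)+\sqrt{n\log(mH/\delta)})$ of its
conditional mean. By completeness, $\ell$ is a difference of two such losses.
Summing over at most $mH$ samples gives $|\Lambda^t-\Psi^t|\le\beta$, which implies
\eqref{eq:conc}.
\end{proof}

\section{Proofs from Section 4}\label{app:lower}

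Let $\cA=\{0,1\}$ and $\cU_h=\{0,1\}^h$, so that $\cU_0$ contains only the empty
string. We write $ua$ for the string $u$ followed by $a$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The states at layer $h$ are the subsets $Z\subseteq\cU_{h-1}$, and $x_1=\cU_0$.
Action $a$ leads to $Za=\{ua:u\in Z\}$. The only reward is $\one\{u^\star\in Za\}$
at layer $H$, where $u^\star\in\cU_H$ indexes the family. Every reachable state is a
singleton.

For $p\in(0,1]$, let $\mu_{h,p}$ be the distribution under which $a$ is uniform and,
independently, $Z$ contains each string independently with probability $p$.

\emph{Lower bound on episodes.} Each episode ends at one leaf in $\cU_H$. Run the
algorithm for $T$ episodes with all rewards set to zero. It visits at most $T$
leaves, and its output reaches at most one leaf with probability at least $3/4$.
For any $u^\star$ outside these $T+1$ leaves, the true run is identical and the
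algorithm fails. For uniform $u^\star$, the success probability is thus at most
$(T+1)/2^H$.

\emph{Part (a).} Let $f_u(Z,a)=\one\{u\in Za\}$ and $\cF_h=\{f_u:u\in\cU_h\}$. Then
$\log|\cF|\le H^2$ and $R_H=f_{u^\star}$. If $u=u'a'$, then
$V_{f_u}(Z)=\one\{u'\in Z\}$, so the backup of $f_u$ is $f_{u'}$. Hence $\cF$ is
complete.

Take the features $\phi_h=(f_u)_{u\in\cU_h}$. At a reachable pair, $\phi_h$ is a
basis vector, so $\E_{d_h^\pi}\langle\theta,\phi_h\rangle^2\le\|\theta\|_2^2$. Under
$\mu_{h,1/2}$, the variance of $\langle\theta,\phi_h\rangle$ given $a$ is
$\frac14\sum_u\theta_{ua}^2$, so
$\E_{\mu_{h,1/2}}\langle\theta,\phi_h\rangle^2\ge\|\theta\|_2^2/8$. This proves
\eqref{eq:LF}. It also proves \eqref{eq:LW}, since every residual is linear in
$\phi_h$.

\emph{Part (b): the ball.} For a finite set $E$, define classes of functions on
subsets of $E$ by
\[
\cN_0(E)=\Bigl\{Z\mapsto\sum_{u\in Z}\theta_u:\|\theta\|_1\le1\Bigr\},\qquad
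\cN_{j+1}(E)=\operatorname{conv}\bigl\{w,\ |w|,\ -|w|:w\in\cN_j(E)\bigr\}.
\]
These are increasing, compact, convex and symmetric. Every $w\in\cN_j(\cU_h)$,
$h\ge1$, has two properties.
\begin{enumerate}
\item[(P1)] $w(\varnothing)=0$, and there is a probability vector $\nu$ on $\cU_h$
with $|w(Z)-w(Z')|\le\nu(Z\triangle Z')$ for all $Z,Z'$.
\item[(P2)] There are $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$ and
$w_0,w_1\in\cN_j(\cU_{h-1})$ such that $w(Za)=\lambda_aw_a(Z)$ for all $Z,a$.
\end{enumerate}
For $j=0$, take any probability vector $\nu\ge|\theta|$, and let $\lambda_a$ be its
mass on strings ending in $a$. Both properties are preserved by negation, absolute
values and convex combinations, so they follow by induction on $j$.

Define
\[
\cB_h=\{(Z,a)\mapsto w(Za):w\in\cN_{H-h}(\cU_h)\}.
\]
By (P1) this is a ball, and it contains $\cF_h$. For $g\in\cB_h$, (P2) gives
\[
V_g=\max\{\lambda_0w_0,\lambda_1w_1\}
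=\tfrac12(\lambda_0w_0+\lambda_1w_1)+\tfrac12|\lambda_0w_0-\lambda_1w_1|
\in\cN_{H-h+1}(\cU_{h-1}).
\]
Since $\cT_{h-1}g(Z,a)=V_g(Za)$ for $h\ge2$, and $R_H\in\cB_H$, the ball is
complete.

\emph{Part (b): Rademacher complexity.} Massart's finite class bound gives
$\Rad_n(\cN_0)=O(\sqrt{H/n})$. The Rademacher supremum over $\cN_{j+1}$ is the
largest of the three suprema over $\cN_j$, $|\cN_j|$ and $-|\cN_j|$. By contraction,
each has mean at most $\Rad_n(\cN_j)$. By bounded differences, each is sub-Gaussian
with variance proxy $1/n$. Hence
$\Rad_n(\cN_{j+1})\le\Rad_n(\cN_j)+\sqrt{2\log3/n}$, and so
$\Rad_n(\cB)=O(H/\sqrt n)$.

\emph{Part (b): coverage.} Let $\mu=\mu_{h,p}$ and $g\in\cB_h$. For a reachable pair
$(\{u\},a)$, let $E_{u,a}$ be the event that $u\in Z$ and the action is $a$. It has
probability $p/2$. Given this event, each other string belongs to $Z$ with
probability $p$. So (P1) gives
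\begin{equation}\label{eq:bias}
\bigl|\E_\mu[g\mid E_{u,a}]-g(\{u\},a)\bigr|\le p .
\end{equation}
Thus $|g(\{u\},a)|\le\|g\|_\mu\sqrt{2/p}+p$. For $\rho\le1$ take $p=\rho^{2/3}$. Then
$\|g\|_\mu\le\rho$ implies
\[
|g(\{u\},a)|\le(1+\sqrt2)\rho^{2/3}\le(15\rho^2)^{1/3}.
\]
For $\rho>1$ this bound is trivial. Hence $\cB$ is $(15,2/3)$-coverable.

\emph{Part (b): offline rate.} Take $p=n^{-1/3}$, and average the noisy labels with
the weights
\[
W=\frac2p\sum_{u,a}d_h^\pi(\{u\},a)\,\one_{E_{u,a}} .
\]
By \eqref{eq:bias}, the bias is at most $p$. Jensen's inequality gives
$\E_\mu W^2\le2/p$, and each label has conditional second moment at most $2$. The
mean squared error is therefore at most $p^2+4/(pn)=5n^{-2/3}$. By Markov's
inequality, the error is at most $\sqrt{15}\,n^{-1/3}\le(60/n)^{1/3}$ with
probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\eta=16\eps\le1/4$, and let $N=2^H$ be the largest power of two with
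$2\eta^2N\le C-2$. Then $N\ge16$ and $N\ge C/(8\eta^2)$.

The states at layer $h$ are the pairs $(u,b)$ with $u\in\cU_{h-1}$ and
$b\in\{0,\eta,1\}$. The initial state has $b=\eta$, and action $a$ leads to
$(ua,b)$. The only reward is at layer $H$. It is Bernoulli with mean
$\frac12+\frac b4\one\{ua=u^\star\}$. Define
\[
\cL_h=\bigl\{((u,b),a)\mapsto c+b\,\theta_{ua}:c\in\R,\ \theta\in\R^{\cU_h}\bigr\},
\qquad
\cF_h=\bigl\{\tfrac12+\tfrac b4\one\{ua=v\}:v\in\cU_h\bigr\}.
\]
Since $b\ge0$, a backup keeps $c$ and replaces $\theta$ by
$\theta'_u=\max_a\theta_{ua}$. So both classes are complete, and
$\log|\cF|\le H^2$.

\emph{Coverage.} Let $\mu_h$ draw $b\in\{0,1\}$, $u$ and $a$ uniformly. For
$g\in\cL_h$,
\[
\|g\|_{\mu_h}^2=\tfrac12c^2+2^{-h-1}\sum_v(c+\theta_v)^2 .
\]
At a reachable pair, $g=(1-\eta)c+\eta(c+\theta_{ua})$. By Cauchy--Schwarz,
$g^2\le(2+2\eta^22^h)\|g\|_{\mu_h}^2\le C\|g\|_{\mu_h}^2$. This proves
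\eqref{eq:LF}.

\emph{Lower bound on episodes.} The reachable part of the MDP is a bandit with $N$
arms, one of which is better by $\Delta=\eta/4=4\eps$. Let $\mathbb P_v$ be the law
of a run of $T$ episodes when $u^\star=v$, and $\mathbb P_0$ the law when all means
are $1/2$. Let $T_v$ count the episodes that end at leaf $v$. Let $E_v$ be the event
that the output policy reaches $v$ with probability at least $3/4$. These events are
disjoint, and success under $\mathbb P_v$ requires $E_v$.

The chain rule gives
$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le4\Delta^2\,\E_0T_v$. By the Pinsker and
Jensen inequalities,
\[
\frac12\le\frac1N\sum_v\mathbb P_v(E_v)\le\frac1N+\sqrt{\frac{2\Delta^2T}{N}} .
\]
Since $N\ge16$, we get $T\ge N/(11\Delta^2)=\Omega(C/\eps^4)$.
\end{proof}

\end{document}
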